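# MULTI-STEP IMPLICIT VALUES FROM SAMPLED ROLLOUTS, WITH THE OPTIMAL CONTRACTION FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Longer rollouts carry reward information further, but under a nonlinear backup they can also change the value being learned. Anonymous (2027) proves that coupled partial updates of an action critic and a state critic contract to the implicit (expectile) value. That theorem concerns a one-step population operator, and the sampled multi-step case is left open. We introduce a **split backward recursion** that runs on one sampled rollout and preserves the implicit value at every depth, including in stochastic MDPs. Our contraction theorem contains the earlier one as its depth-one case, has a strictly smaller factor at every greater depth, and gives the exact worst-case constant for any number of iterations. The tabular algorithm converges almost surely. With suitable weights, its contraction factor is exactly the smallest attainable by any target-preserving rollout estimator that does not use action probabilities. We also find the exact optimum when these probabilities are available. Finally, for methods that see only rewards and critic values, we show that the number of regression rounds needed scales as $(2\tau-1)^2/(1-\gamma)$, up to logarithms.

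## 1 INTRODUCTION

A multi-step value target should propagate rewards quickly and evaluate the intended policy. For ordinary values, linearity lets estimators such as GAE do both (Schulman et al., 2016). Implicit Q-learning (IQL) instead favors good actions while averaging over rewards and transitions (Kostrikov et al., 2022). A single high-return rollout does not reveal whether its return came from good actions or from luck, so the two goals conflict.

Our starting point is the main theorem of Anonymous (2027, Theorem 9), which shows that a coupled partial update contracts to the implicit value. The update averages over the environment before applying the expectile score. The accompanying algorithm, $\mathrm{IQ}(\tau,\lambda)$, applies the score to sampled continuations, and Remarks 2 and 6 of that paper leave its convergence open. Other sampled multi-step expectile methods change the fixed point (Jiang et al., 2024; Ghanem & Ghogho, 2026). We ask: 1) whether a sampled multi-step update can keep the implicit value, 2) how strongly such an update can contract, and 3) how many updates are needed if we stop requiring each one to contract.

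Our recursion divides the score into two parts. The nonlinear part is evaluated on the frozen critics, and the sampled continuation enters only linearly. Sampling noise therefore averages out, at the same computational cost as $\mathrm{IQ}(\tau,\lambda)$.

We make three contributions. **First**, we extend the joint contraction theorem to sampled rollouts of every length, with exact constants and almost sure convergence (Theorems 3 and 5). **Second**, we determine the best contraction factor over all target-preserving rollout estimators, with and without access to the policy (Theorem 7). **Third**, we give upper and lower bounds on the number of regression rounds that agree up to logarithms (Theorem 9).

## 2 Preliminaries

Fix an MDP with bounded rewards, a discount $0<\gamma<1$, and a policy $\pi$. State and action spaces are arbitrary unless finiteness is stated. A critic is a pair $z=(Q,V)$ of bounded measurable functions, with norm $\|z\|=\max\{\|Q\|_\infty,\|V\|_\infty\}$.

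A rollout $\xi=(s_0,a_0,r_0,\dots,s_H)$ follows $\pi$. We write $\mathbb E_s$ or $\mathbb E_{s,a}$ when its initial state or pair is fixed, and abbreviate $Q_h=Q(s_h,a_h)$ and $V_h=V(s_h)$.

**Expectiles and implicit values.** For $0<\tau<1$, set
$$m=\min\{\tau,1-\tau\},\qquad M=1-m,\qquad \rho=m/M,\qquad \beta=|2\tau-1|.$$
The score $\Delta_\tau(u)=\frac12\big(u+(2\tau-1)|u|\big)$ has all secant slopes in $[m,M]$. The expectile $\mathrm E_\tau(X)$ is the unique root $v$ of $\mathbb E\Delta_\tau(X-v)=0$. Define
$$(\mathcal T_QV)(s,a)=\mathbb E_{s,a}[r_0+\gamma V(s_1)],\qquad (\mathcal T_V^\tau Q)(s)=\mathrm E_\tau(Q(s,A)),\quad A\sim\pi(\cdot\mid s).$$
The implicit value $z_*=(Q_*,V_*)$ is the unique bounded solution of $Q=\mathcal T_QV$ and $V=\mathcal T_V^\tau Q$ (Anonymous, 2027, Theorem 3).

**The joint operator.** Call $\lambda=(\lambda_q,\lambda_v)$ *admissible* if $0<\lambda_q\le1$ and $0<\lambda_v\le1/M$. The operator $\mathcal Jz=(Q^+,V^+)$ is
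$$Q^+=(1-\lambda_q)Q+\lambda_q\mathcal T_QV,\qquad V^+(s)=V(s)+\lambda_v\mathbb E_{a\sim\pi}\Delta_\tau\big(Q^+(s,a)-V(s)\big).$$
Theorem 9 of Anonymous (2027) states that, for admissible $\lambda$, $\mathcal J$ has fixed point $z_*$ and contraction factor at most
$$\kappa=1-(1-\gamma)\lambda_q\lambda_vm.\tag{1}$$
The maximum displayed there reduces to (1) because $\lambda_vm\le1$. Corollary 11 there gives the factor $\kappa^k$ for $k$ population updates.

**Definition 1 (Rollout estimator).** A depth-$H$ rollout estimator is any rule mapping a critic $z$ and a rollout $\xi$ to targets $(\bar Q_0,\bar V_0)$. It may depend on $\gamma$, $\tau$, and the state and action sets. It is *policy-aware* if it may also use $\pi$, and *policy-blind* otherwise. Its *expected operator* maps $z$ to the pair of functions $(s,a)\mapsto\mathbb E_{s,a}\bar Q_0$ and $s\mapsto\mathbb E_s\bar V_0$.

## 3 From Population Updates to Convergent Sampled Updates

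We first place $\mathcal J$, $\mathrm{IQ}(\tau,\lambda)$, and the new estimator in one family. We then find its exact contraction constants and identify which members preserve $z_*$.

### 3.1 A Split Backward Recursion

**Definition 2 (Split recursion).** Set $\bar V_H=V_H$. For $h=H-1,\dots,0$, compute
$$\begin{aligned}\bar Q_h&=Q_h+\lambda_q(r_h+\gamma\bar V_{h+1}-Q_h),\\ \bar V_h&=V_h+\lambda_v\big[\Delta_\tau(U_h-V_h)+m(\bar Q_h-U_h)\big].\end{aligned}\tag{2}$$
We consider three choices of the *pivot* $U_h$, and write $\mathcal R_H$ for the expected operator.

- The *frozen pivot* $U_h=Q_h$ defines our estimator $\mathrm{SIQ}(\tau,\lambda)$. It is policy-blind.
- The *population pivot* $U_h=Q^+(s_h,a_h)$ requires the model. It gives $\mathcal R_1=\mathcal J$.
- The *sampled pivot* $U_h=\bar Q_h$ gives $\mathrm{IQ}(\tau,\lambda)$.

At $\tau=1/2$ the three choices coincide, and $\lambda=(1,2\lambda_{\mathrm{GAE}})$ gives GAE.

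### 3.2 Sampled Partial Updates Preserve the Target

**Theorem 3 (Exact contraction of multi-step partial updates).** *Let $\lambda$ be admissible and $H\ge1$. Put $b=\lambda_vm$ and*
$$G_H=\sum_{j=0}^{H-1}(\gamma\lambda_qb)^j,\qquad \kappa_H=1-(1-\gamma)\lambda_qb\,G_H,\qquad d_H=(1-\lambda_q)(1-b)G_H.$$
*Define $L_0=1$, $L_1=\kappa_H$, and $L_{k+1}=\kappa_HL_k-d_H(L_{k-1}-L_k)$.*

*(a) For each of the three pivots, all critics $z,z'$, and all $k\ge0$,*
$$\|\mathcal R_H^kz-\mathcal R_H^kz'\|\le L_k\|z-z'\|\le\kappa_H^k\|z-z'\|.\tag{3}$$
*On one MDP and one pair $z\ne z'$, the first inequality is an equality for all $k$.*

*(b) The exact worst-case rate $\zeta_H=\lim_kL_k^{1/k}$ is the larger root of $t^2-(\kappa_H+d_H)t+d_H$.*

*(c) For the frozen and population pivots, the unique fixed point of $\mathcal R_H$ is $z_*$.*

*Proof sketch.* Along a common rollout, the difference of two state targets is a convex combination of differences in $V_h$, $U_h$, and $\bar Q_h$. The last weight is always $b$. This reduces the recursion to a nonnegative $2\times2$ matrix. At $z_*$, both terms in the bracket of (2) have mean zero. Appendix A.1 gives the proof. □

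**Remark 1 (Comparison with the population theorem).** Since $\kappa_1=\kappa$, the population pivot at $H=1$ recovers the earlier theorem. The factor $\kappa_H$ decreases strictly with $H$. The earlier composition bound also improves: if $d_1>0$, then $L_k<\kappa^k$ for all $k\ge2$. Moreover,
$$1-\zeta_1\ge\tfrac12(1-\gamma)\min\{\lambda_q,\lambda_vm\}.\tag{4}$$
Thus the rate is governed by the smaller of the two weights, whereas (1) involves their product.

Theorem 3(a) shows that the expected iteration of $\mathrm{IQ}(\tau,\lambda)$ converges. Its limit, however, need not be the implicit value.

**Proposition 4 (The sampled pivot changes the target).** *For $\tau\ne1/2$, $H\ge2$, and every admissible $\lambda$, there is a deterministic MDP on which the expected operator of $\mathrm{IQ}(\tau,\lambda)$ does not fix $z_*$.*

Appendix A.2 gives a three-state example.

### 3.3 Convergence along One Trajectory

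Cut a trajectory of $\pi$ into consecutive fragments of length $H$. A coordinate $i$ is a state or a state–action pair. Let $N_k(i)$ count its visits at steps $0,\dots,H-1$ of fragment $k$. Compute the SIQ targets from $z_k$ and update
$$z_{k+1}(i)=z_k(i)+\eta_k(i)\sum_{h\text{ visiting }i}\big(\bar z_h-z_k(i)\big),\qquad \eta_k(i)=\frac1{H+\sum_{j<k}N_j(i)}.\tag{5}$$
Here $\bar z_h$ is $\bar V_h$ for a state and $\bar Q_h$ for a pair.

**Theorem 5 (Almost sure convergence).** *Suppose that the MDP is finite and every state–action pair is almost surely visited infinitely often. For every $H$, admissible $\lambda$, and initial critic, the iterates (5) converge almost surely to $z_*$.*

*Proof sketch.* The conditional mean update mixes $\mathcal R_1,\dots,\mathcal R_H$. These are contractions with a common fixed point, so asynchronous stochastic approximation applies. See Appendix A.3. □

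## 4 Optimal Multi-Step Implicit Value Estimators

### 4.1 The Best Contraction Factor

For $\tau\neq1/2$, the factor $\kappa_H$ stays away from zero as $H$ grows. We now show that every target-preserving estimator has this limitation.

**Definition 6 (Worst-case factors).** The *state factor* of an estimator is the least $c\in[0,\infty]$ such that
$$|\mathbb E_s\bar V_0-V_*(s)|\le c\,\|z-z_*\|$$
for all finite MDPs with finitely supported rewards and all $\pi,z,s$. The *action factor* is defined likewise from $|\mathbb E_{s,a}\bar Q_0-Q_*(s,a)|$.

If an expected operator is always a $c$-contraction with fixed point $z_*$, then both factors are at most $c$. No linearity, continuity, or variance bound is assumed.

**Theorem 7 (Minimax contraction factors).** *Let*
$$\phi(x)=1-\rho+\rho x,\qquad \psi(x)=\frac{x+\beta}{1+\beta x}.$$
*Set $\kappa_0^\star=\mu_0^\star=1$, $\kappa_j^\star=\phi(\gamma\kappa_{j-1}^\star)$, and $\mu_j^\star=\psi(\gamma\mu_{j-1}^\star)$.*

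*(a) Among policy-blind depth-$H$ estimators, the smallest state factor is $\kappa_H^\star$ and the smallest action factor is $\gamma\kappa_{H-1}^\star$. SIQ with $\lambda=(1,1/M)$ attains both.*

*(b) Among policy-aware depth-$H$ estimators, the corresponding minima are $\mu_H^\star$ and $\gamma\mu_{H-1}^\star$. Both are attained by $\bar V_H=V_H$ and*
$$\bar Q_h=r_h+\gamma\bar V_{h+1},\qquad \bar V_h=(\mathcal T_V^\tau Q)(s_h)+\psi'(\gamma\mu^\star_{H-h-1})(\bar Q_h-Q_h).\tag{6}$$

*Proof sketch.* We construct MDPs in which reward differences are caused by actions or states whose names are randomly shifted. Their average rollout law equals that of a reference MDP in which those differences are noise and the current critic is exact. Target preservation forces the average update to vanish, which gives the lower bounds. The upper bounds follow from Theorem 3 and the concavity of $\psi$. See Appendices A.4 and A.5. □

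**Remark 2 (Composition and rollout depth).** For $\tau\ne1/2$, both state factors are at least $\beta$ at every depth. Hence no rollout estimator reproduces the geometric decay in $H$ of the population composition $\mathcal J^H$. As $H\to\infty$, $\kappa_H^\star$ tends to $(1-\rho)/(1-\gamma\rho)$, and $\mu_H^\star$ tends to the positive root of $\beta\gamma\mu^2+(1-\gamma)\mu=\beta$.

At $\tau=0.6$ and $\gamma=0.99$, these limits are $0.9804$ and $0.9801$, while the best value of (1) is $0.9933$. Here long rollouts nearly triple the contraction gap, and knowing the policy adds little.

### 4.2 The Number of Regression Rounds

Theorem 7 concerns one update in the joint norm. A method might do better over many updates by keeping auxiliary critics or allowing its error to grow temporarily.

**Definition 8 (Local method).** A local method maintains finitely many *heads*, which are functions of a state or of a state–action pair and are initially zero. In each *round* it adds finitely many heads of the form $s\mapsto\mathbb E_sf$ or $(s,a)\mapsto\mathbb E_{s,a}f$. Each $f$ is a function of the rewards and existing head values along a rollout of any finite length. It does not see the names of states or actions.

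Let $k^\star(\varepsilon)$ be the least number of rounds in which some local method outputs a head within $\varepsilon$ of $V_*$ in supremum norm, for every finite MDP and policy with $\|z_*\|\le1$.

The expected iterations of GAE, IQ, and SIQ are local. So is iteration of $\mathcal J$, at two rounds per step.

**Theorem 9 (Round complexity).** *Let $\nu=(2\tau-1)^2/(1-\gamma)\ge2$ and $0<\varepsilon\le1/2$. For a universal constant $C$,*
$$\frac{\nu\log(1/\varepsilon)}{16\log\nu+4}-1\ \le\ k^\star(\varepsilon)\ \le\ C\Big(\nu\log\frac1\varepsilon+\log\frac1{1-\gamma}\Big).$$

For $\beta\le1/2$, the upper bound uses one critic pair $(Q_{n,h},V_{n,h})$ per depth $h<H$. Round $n+1$ regresses on the targets
$$\bar V_H=0,\qquad\bar Q_h=r_h+\gamma\bar V_{h+1},\qquad \bar V_h=\bar Q_h+(2\tau-1)\big|Q_{n,h}(s_h,a_h)-V_{n,h}(s_h)\big|.\tag{7}$$
The heads of depth $h$ use rollouts indexed by $h,\dots,H$.

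*Proof sketch.* For (7), squared advantage errors telescope along the rollout, so about $\beta^2H$ rounds resolve $H$ steps. For the lower bound, we stack blocks of length about $\beta^{-2}\log\nu$. Each block hides the difference between choice and chance for one more round. See Appendices A.6 and A.7. □

**Remark 3 (Dependence on the asymmetry).** For $\tau\in[1/4,3/4]$, the numbers of rounds are of the following orders, up to logarithms.

| Method | Rounds |
|---|---|
| $\mathcal J$, best admissible weights | $1/(1-\gamma)$ |
| SIQ, best weights and long rollouts | $1+\beta/(1-\gamma)$ |
| Recursion (7), and the best local method when $\nu\ge2$ | $1+\beta^2/(1-\gamma)$ |

## 5 Related Work

**Implicit values and asymmetric updates.** The value equations come from IQL (Kostrikov et al., 2022). The closest work is Anonymous (2027), from which we take the coupled parameterization and the secant-slope argument. One-step asymmetric temporal-difference learning goes back to Mihatsch & Neuneier (2002); see also Luo & Delage (2026). In those works, the asymmetry also acts on environmental randomness.

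**Multi-step expectile learning.** Ma et al. (2022) give a population multi-step operator for deterministic environments that keeps the one-step fixed point and contraction bound. Jiang et al. (2024) average population compositions and observe that their sampled version has a different fixed point. Ghanem & Ghogho (2026) and Panahi et al. (2026) obtain $\gamma^n$-contractions whose fixed points depend on $n$. Köse & Ruszczyński (2020) study traces for Markov risk measures under linear approximation.

**Traces and lower bounds.** The weight $m$ in (2) follows the principle behind Retrace: a trace is safe when it is dominated by the target's action weights (Munos et al., 2016). Recursion (6) has the form of $Q(\lambda)$ (Harutyunyan et al., 2016), with optimized depth-dependent coefficients. Rowland et al. (2020) prove a trade-off among contraction, bias, and variance for off-policy evaluation. Theorem 7 is exact and holds regardless of variance. Its proof uses the classical fact that expectations are linear under mixtures.

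**Iterative regression.** Recursion (7) and its weighted square estimate adapt Picard iteration for backward stochastic differential equations (Bender & Denk, 2007; Hutzenthaler et al., 2021). The lower bound in Theorem 9 is in the spirit of indistinguishability arguments for color refinement (Cai et al., 1992).

## 6 Conclusion and Limitations

Implicit values can be learned from sampled multi-step targets without changing their fixed point. The split recursion does so with the best worst-case contraction factor among policy-blind estimators, and depth-indexed critics reduce the number of rounds further.

Our results hold the policy fixed and assume exact regression, apart from the tabular result of Theorem 5. They do not address sample complexity or neural approximation, and we report no experiments. SIQ needs an action critic even when $\lambda_q=1$. Theorem 9 leaves a factor $\log\nu$ and an additive logarithm open.

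## A Rollout Operators and Proofs

Negating rewards, critics, and targets exchanges $\tau$ and $1-\tau$, since $\Delta_{1-\tau}(-u)=-\Delta_\tau(u)$. We therefore assume $\tau\ge1/2$ throughout. Then $\Delta_\tau(u)=\max\{mu,Mu\}$.

### A.1 Exact Contraction: Proof of Theorem 3

*Pathwise bound.* Suppose $\|Q-Q'\|_\infty\le x$ and $\|V-V'\|_\infty\le y$, where $0\le x\le y$. Run (2) for both critics on the same rollout, and let $\partial$ denote the difference. For some secant slope $\alpha_h\in[m,M]$,
$$\partial\bar V_h=(1-\lambda_v\alpha_h)\,\partial V_h+\lambda_v(\alpha_h-m)\,\partial U_h+b\,\partial\bar Q_h.\tag{8}$$
The coefficients are nonnegative, and the first two sum to $1-b$. Define
$$y_0=y,\qquad x_j=(1-\lambda_q)x+\lambda_q\gamma y_{j-1},\qquad y_j=(1-b)y+bx_j.\tag{9}$$
Induction gives $0\le x_j\le y_j\le y$.

We claim that $|\partial\bar Q_{H-j}|\le x_j$ and $|\partial\bar V_{H-j}|\le y_j$. Initially $|\partial\bar V_H|\le y_0$. The state bound at $j-1$ gives the action bound at $j$ by (2). The three pivots then have differences at most $x$, $x_1$, and $x_j$, respectively, and each of these is at most $y$. Equation (8) gives the state bound at $j$, proving the claim.

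Take expectations. The updated critics differ by at most $(x_H,y_H)^\top=K(x,y)^\top$, where $K$ is a nonnegative matrix preserving the cone $0\le x\le y$. Iterating from $x=y=\|z-z'\|$ bounds the Lipschitz constant of $\mathcal R_H^k$ by $(K^k\mathbf1)_2=\|K^k\|_\infty$.

*The constants.* Put $g=\gamma\lambda_qb$. By (9), $y_j=b(1-\lambda_q)x+(1-b)y+gy_{j-1}$. Using $g^H=1-(1-g)G_H$, we obtain
$$y_H=b(1-\lambda_q)G_H\,x+[1-(b-g)G_H]\,y.$$
So the second row of $K$ sums to $\kappa_H$. By (9), that row equals $b$ times the first row plus $(0,1-b)$. Hence
$$K_{11}=(1-\lambda_q)G_H,\qquad\det K=d_H,\qquad\operatorname{tr}K=\kappa_H+d_H.$$
The Cayley–Hamilton theorem gives $(K^k\mathbf1)_2=L_k$. Submultiplicativity gives $L_k\le\kappa_H^k$, which proves (3). If $d_H>0$, then $L_2<\kappa_H^2$, so the inequality is strict for all $k\ge2$.

A nonnegative $2\times2$ matrix has real eigenvalues, and the larger is its spectral radius. Gelfand's formula proves (b). If $\zeta'$ is the other eigenvalue, the positive numbers $1-\zeta_H$ and $1-\zeta'$ have product $1-\kappa_H$ and sum $2-\kappa_H-d_H$. At $H=1$ this sum is $\lambda_q+b-g\le2\max\{\lambda_q,b\}$, which gives (4).

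*Equality.* Take one state, one action, and zero reward. Then $\mathcal R_H0=0$. For $z=(x,y)$ with $0\le x\le y$, backward induction shows that every pivot is at most $y$. The score therefore equals $m(U_h-y)$, and (2) coincides with (9). Thus $z=(1,1)$ and $z'=0$ give equality for all $k$.

*Fixed point.* At $z=z_*$, the frozen and population pivots both equal $Q_*(s_h,a_h)$. Suppose $\mathbb E[\bar V_{h+1}\mid s_{h+1}]=V_*(s_{h+1})$, which holds when $h+1=H$. The Markov property and $Q_*=\mathcal T_QV_*$ give $\mathbb E[\bar Q_h\mid s_h,a_h]=Q_*(s_h,a_h)$. So the linear term in (2) has conditional mean zero.

The score has mean zero given $s_h$, because $V_*=\mathcal T_V^\tau Q_*$. Hence $\mathbb E[\bar V_h\mid s_h]=V_*(s_h)$. Induction gives $\mathcal R_Hz_*=z_*$, and $\kappa_H<1$ gives uniqueness. □

### A.2 The Sampled Pivot: Proof of Proposition 4

From state $s$, every action leads to $s'$ with reward zero. At $s'$, two equally likely actions give rewards $0$ and $1$. Both lead to an absorbing state with zero reward. Then $V_*(s')=\tau$ and $Q_*(s,\cdot)=V_*(s)=\gamma\tau$.

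Run IQ from $s$ with critic $z_*$. Then $\bar Q_1=r_1$, so $\bar V_1-\tau=\pm\lambda_vmM$ with equal probabilities. Consequently $\bar Q_0-V_*(s)=\pm\gamma\lambda_q\lambda_vmM$, and
$$\mathbb E_s\bar V_0-V_*(s)=\tfrac12\beta\gamma\lambda_q\lambda_v^2mM>0.\qquad\square$$

### A.3 Almost Sure Convergence: Proof of Theorem 5

We use the following case of Singh et al. (2000, Lemma 1).

**Lemma 10.** *On a finite index set, let $\delta_{k+1}(i)=(1-\alpha_k(i))\delta_k(i)+\alpha_k(i)F_k(i)$, where $\alpha_k,\delta_k,F_{k-1}$ are measurable for a filtration $\mathcal G_k$. Suppose that, almost surely, $0\le\alpha_k(i)\le1$, $\sum_k\alpha_k(i)=\infty$, and $\sum_k\alpha_k(i)^2<\infty$. Suppose also that, for constants $c<1$ and $C$,*
$$\|\mathbb E[F_k\mid\mathcal G_k]\|_\infty\le c\|\delta_k\|_\infty,\qquad\operatorname{Var}(F_k(i)\mid\mathcal G_k)\le C(1+\|\delta_k\|_\infty)^2.$$
*Then $\delta_k\to0$ almost surely.*

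Let $\mathcal G_k$ be the history through the first state of fragment $k$. Let $p_{k,h}(i)$ be the conditional probability of visiting $i$ at step $h$, and put $n_k(i)=\sum_{h<H}p_{k,h}(i)\le H$. This quantity depends only on $i$ and the first state, so its nonzero values are bounded away from zero.

Set $\delta_k=z_k-z_*$ and $\alpha_k=\eta_kn_k\le1$. Update (5) has the required form with
$$F_k(i)=\delta_k(i)+\frac1{n_k(i)}\sum_{h\text{ visiting }i}(\bar z_h-z_k(i)),$$
where we set $F_k(i)=0$ if $n_k(i)=0$. When $n_k(i)>0$, the Markov property gives
$$\mathbb E[F_k(i)\mid\mathcal G_k]=\sum_{h<H}\frac{p_{k,h}(i)}{n_k(i)}(\mathcal R_{H-h}z_k-z_*)(i).$$
By Theorem 3, its absolute value is at most $\kappa_1\|\delta_k\|$. The targets at $z_*$ are bounded, so the pathwise bound of Appendix A.1 gives $|F_k(i)|\le C'(1+\|\delta_k\|)$. This verifies the variance condition.

Since $N_k\le H$ and every coordinate is visited infinitely often, comparison with $\sum1/j$ and $\sum1/j^2$ gives $\sum_k\eta_kN_k=\infty$ and $\sum_k\eta_k^2N_k<\infty$. By the conditional Borel–Cantelli lemma, a series of uniformly bounded nonnegative adapted terms almost surely converges exactly when the series of their conditional means does. Hence $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2\le H\sum_k\eta_k^2n_k<\infty$. Lemma 10 applies. □

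### A.4 Attaining the Factors: Upper Bounds in Theorem 7

For (a), take $\lambda_q=1$, $b=\rho$, and $x=y=1$ in (9). This gives $y_H=\kappa_H^\star$ and $x_H=\gamma\kappa_{H-1}^\star$.

For (b), we need two standard facts: subadditivity (Bellini et al., 2014) and an Edmundson–Madansky bound.

**Lemma 11.** *For bounded $X,Y$, we have $\mathrm E_\tau(X+Y)\le\mathrm E_\tau(X)+\mathrm E_\tau(Y)$. If $|X|\le1$, then $\mathrm E_\tau(X)\le\psi(\mathbb EX)$, with equality when $X\in\{-1,1\}$.*

*Proof.* Subadditivity of $\Delta_\tau$ gives $\mathbb E\Delta_\tau(X+Y-\mathrm E_\tau X-\mathrm E_\tau Y)\le0$, which proves the first claim. For $x=\mathbb EX$ and $|v|\le1$, convexity gives
$$\mathbb E\Delta_\tau(X-v)\le\tfrac{1+x}2M(1-v)-\tfrac{1-x}2m(1+v),$$
with equality when $X\in\{-1,1\}$. The right side vanishes at $v=\psi(x)$. □

The induction at the end of Appendix A.1 also shows that the expected operator of (6) fixes $z_*$. Now let $D=\|z-z'\|>0$. Suppose
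$$|\mathbb E[\partial\bar V_{h+1}\mid s_{h+1}]|\le D\mu^\star_{H-h-1},$$
which holds when $h+1=H$. With $x=\gamma\mu^\star_{H-h-1}$, it follows that $|\mathbb E[\partial\bar Q_h\mid s_h,a_h]|\le Dx$.

Write $\mathbb E[\partial Q_h\mid s_h]=Dt$, where $|t|\le1$. Lemma 11 and positive homogeneity give $\partial(\mathcal T_V^\tau Q)(s_h)\le D\psi(t)$. Since $\psi$ is increasing and concave on $[-1,1]$,
$$\mathbb E[\partial\bar V_h\mid s_h]\le D\big[\psi(t)+\psi'(x)(x-t)\big]\le D\psi(x)=D\mu^\star_{H-h}.$$
Exchanging $z$ and $z'$ bounds the absolute value and completes the induction. □

### A.5 Optimality: Lower Bounds in Theorem 7

*The mixture argument.* Suppose a critic $z$ is the exact implicit value of a *reference* instance. Draw a random instance with $\|z-z_*\|=1$, an initial state, and a rollout. Suppose the resulting rollout law equals that of the reference instance under some initial distribution.

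An estimator with finite state factor satisfies $\mathbb E[\bar V_0-V(s_0)]=0$ in the reference instance, and therefore also under the mixture. Averaging Definition 6 over the mixture yields
$$\text{state factor}\ \ge\ \mathbb E[V_*(s_0)-V(s_0)].\tag{10}$$
Conditioning both laws on an action $a_0=a$ of positive probability similarly gives
$$\text{action factor}\ \ge\ \mathbb E[Q_*(s_0,a)-Q(s_0,a)\mid a_0=a].\tag{11}$$
For policy-aware estimators, all the instances must share one policy.

Both constructions below pass through layers $0,\dots,H-1$ and then enter an absorbing state, where the critic is zero. Its reward is $1-\gamma$ in the random instances, so its value is $v_H=1$. Its reward is $0$ in the reference instance. A depth-$H$ rollout from layer $0$ never observes this reward.

**Policy-aware estimators.** Each layer has one state. The actions are $\mathbb Z_N$, the policy is uniform, and $z=0$.

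Working backward, put $x_h=\gamma v_{h+1}$. Choose $q_h\in[-1,1]^N$ with mean $x_h$ and with at most one entry outside $\{-1,1\}$. Let $v_h$ be its expectile. Draw independent uniform shifts $\omega_h\in\mathbb Z_N$, and give action $a$ in layer $h$ the reward $q_h(a+\omega_h)-x_h$. Then
$$Q_*(h,a)=q_h(a+\omega_h),\qquad V_*(h)=v_h,\qquad\|z_*\|=1.$$

In the reference instance, every action in layer $h$ has reward $q_h(W)-x_h$, with $W$ freshly drawn and uniform. All mean rewards vanish, so $z=0$ is exact. Averaging over the shifts produces exactly this rollout law. Equations (10) and (11) give the lower bounds $v_0$ and $\gamma v_1$.

Rounding the exceptional entry of $q_h$ changes its mean and its expectile by $O(1/N)$, because the slopes of $\Delta_\tau$ lie in $[m,M]$. By Lemma 11, $v_h=\psi(\gamma v_{h+1})+O(1/N)$. Letting $N\to\infty$ gives $v_h\to\mu^\star_{H-h}$.

**Policy-blind estimators.** Each layer has three states, of types $1,2,3$, and the actions are $0,+,-$. Fix a large $R$. At every state of every layer, the critic is
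$$V=0,\qquad Q(\cdot,0)=0,\qquad Q(\cdot,\pm)=\pm R.$$
To construct layer $h$, put
$$x=\gamma v_{h+1},\qquad \epsilon=\frac2{R+x-1},\qquad \sigma=\rho\,\frac{R-x-1}{R+x-1},$$
and use the following table.

| Type $t$ | $v(t)$ | $q(t)$ | $w(t,0)$ | $w(t,+)$ | $w(t,-)$ |
|---|---|---|---|---|---|
| 1 | $1$ | $-1$ | $1-x$ | $(1-x)\rho\epsilon$ | $0$ |
| 2 | $-1$ | $1$ | $(1-x)\sigma$ | $0$ | $(1-x)\epsilon$ |
| 3 | $1$ | $1$ | $1+x-(1-x)\sigma$ | $0$ | $0$ |

Independently of the past, the type entered and the action taken have joint law proportional to $w$. This specifies the transitions, the initial distribution, and the policy. Action $0$ has reward $q(t)-x$, and actions $\pm$ have rewards $\pm R$. Let $v_h$ be the mean of $v(t)$.

As $R\to\infty$, the total weight tends to $2$, and the weight of type 2 approaches $\rho(1-x)$. Backward induction therefore gives $v_h\to\kappa^\star_{H-h}$. It also shows that, for large $R$, we have $0<x<1$ in every layer and all displayed nonzero weights are positive.

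We claim that $V_*=v(t)$, $Q_*(\cdot,0)=q(t)$, and $Q_*(\cdot,\pm)=\pm R+x$. The equation $Q_*=\mathcal T_QV_*$ holds by construction. The expectile equation is immediate for type 3. For types 1 and 2, after division by $1-x$, it reads
$$-2m+\rho\epsilon M(R+x-1)=0,\qquad 2M\sigma-\epsilon m(R-x-1)=0.$$
Both identities hold, proving the claim. In particular, $\|z-z_*\|=1$.

Give the state of type $t$ the name $(h,\,t+\omega_h\bmod3)$, with independent uniform shifts $\omega_h$. After averaging over the shifts, the observed names are uniform and independent of the actions and rewards. This is the rollout law of the following reference instance. In each layer the state is uniform, the action has the marginal law given by $w$, and the reward has the corresponding conditional law given the action.

It remains to check that $z$ is exact there. Since $\sum_tw(t,0)=2$ and $\sum_tw(t,0)q(t)=2x$, action $0$ has mean reward zero. Hence $Q=\mathcal T_QV$. Also $w(1,+)MR=w(2,-)mR$, so $\mathcal T_V^\tau Q=0=V$.

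Equation (10), and (11) with $a=0$, give the lower bounds $v_0$ and $\gamma v_1$. Let $R\to\infty$. □

### A.6 Depth-Indexed Critics: Upper Bound in Theorem 9

Take $H=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$, so that $\gamma^H\le\varepsilon/2$.

**The case $\beta\le1/2$.** For $n\ge1$, regression on (7) gives $V_{n,H}=0$ and
$$Q_{n,h}=\mathcal T_QV_{n,h+1},\qquad V_{n,h}=\mathbb E_{a\sim\pi}\big[Q_{n,h}+\beta|Q_{n-1,h}-V_{n-1,h}|\big].\tag{12}$$
Define $V_{\infty,H}=0$, $Q_{\infty,h}=\mathcal T_QV_{\infty,h+1}$, and $V_{\infty,h}=\mathcal T_V^\tau Q_{\infty,h}$. These functions are stationary for (12), since $2\Delta_\tau(u)=u+\beta|u|$. Expectiles are nonexpansive, so the pair at depth $h$ is within $\gamma^{H-h}$ of $z_*$.

Let $q_{n,h}=Q_{n,h}-Q_{\infty,h}$, $v_{n,h}=V_{n,h}-V_{\infty,h}$, and $u_{n,h}=q_{n,h}-v_{n,h}$. Then $|u_{0,h}|\le4$. Subtracting the stationary equations from (12) gives
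$$q_{n,h}(s,a)=\gamma\mathbb E_{s,a}v_{n,h+1}(s_1),\qquad |\mathbb E_{a\sim\pi}u_{n,h}|\le\beta\,\mathbb E_{a\sim\pi}|u_{n-1,h}|.$$

Start a rollout at any depth $h$ and state $s$. For $t\geq h$, put $Y_{n,t}=\mathbb E[v_{n,t}(s_t)^2]$ and $A_{n,t}=\mathbb E[u_{n,t}(s_t,a_t)^2]$. For any $0<x<1$, the Jensen and Cauchy–Schwarz inequalities give
$$\begin{aligned}Y_{n,t+1}\ge\mathbb E[q_{n,t}(s_t,a_t)^2]&\ge Y_{n,t}+A_{n,t}-2\beta\sqrt{Y_{n,t}A_{n-1,t}}\\&\ge(1-x)Y_{n,t}+A_{n,t}-\frac{\beta^2}xA_{n-1,t}.\end{aligned}$$
Multiply by $(1-x)^{h-t}$ and sum over $h\le t<H$. The $Y$ terms telescope, and $Y_{n,H}=0$. With $B_n=\sum_{t=h}^{H-1}(1-x)^{h-t}A_{n,t}$, we obtain
$$(1-x)\,v_{n,h}(s)^2+B_n\le\frac{\beta^2}xB_{n-1},\qquad B_0\le16H(1-x)^{1-H}.$$
Iterate $k$ times and choose $x=k/(k+H)$. Since $(1-x)^{-H}\le e^k$,
$$\|V_{k,0}-V_*\|_\infty\le\gamma^H+4\sqrt H\,\big[e\beta^2(1+H/k)\big]^{k/2}.$$
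For $k\ge16\beta^2H$, the bracket is at most $5e/16<0.85$. Thus $k=O(\beta^2H+\log(H/\varepsilon))$ rounds suffice. This has the stated order because $\nu\ge2$.

**The case $\beta>1/2$.** Here $H=O(\nu\log(1/\varepsilon))$, so it suffices to simulate value iteration. Fix a grid covering $[-3,3]$ with mesh $\delta=(1-\gamma)\varepsilon/2$, and start from $V=0$.

One round computes $Q=\mathcal T_QV$. The next computes the heads $\mathbb E_s\Delta_\tau(Q(s,a_0)-c)$ for all grid points $c$. Let the new $V(s)$ be the largest $c$ whose head is nonnegative. This is a function of existing heads, and it is within $\delta$ of $(\mathcal T_V^\tau Q)(s)$.

By induction, after $j$ steps the error is at most $\gamma^j+\varepsilon/2$, and all values remain in $[-3,3]$. One last round stores $V$ as a head, so $2H+1$ rounds suffice. □

### A.7 Indistinguishable States: Lower Bound in Theorem 9

*Construction.* Fix integers $k\ge0$ and $\ell\ge1$. The actions are $0$ and $1$, and $\pi$ is uniform. Level $0$ consists of absorbing states $X_0$ and $Y_0$, with rewards $1-\gamma$ and $-(1-\gamma)$. All other rewards vanish, so $\|z_*\|\le1$.

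Each level $j=1,\dots,k+1$ has two blocks of $\ell$ steps, with entry states $X_j$ and $Y_j$. A state records its level, block, position, and a counter that starts at zero. In the $X$ block, the action is added to the counter. In the $Y$ block, an independent fair bit is added instead. After $\ell$ steps, the process enters $X_{j-1}$ if the counter is at least $n_0$, and $Y_{j-1}$ otherwise.

Write $p_\theta=\Pr(\mathrm{Bin}(\ell,\theta)\ge n_0)$. The binomial likelihood ratio is monotone, so we can choose $n_0$ to make $p_\tau-p_{1/2}$ the total variation distance between the two binomial laws. Using $\min\{p,q\}\le\sqrt{pq}$,
$$1-(p_\tau-p_{1/2})\le\Big(\frac{1+\sqrt{1-\beta^2}}2\Big)^{\ell/2}\le e^{-\ell\beta^2/8}.\tag{13}$$

*Values.* The expectile of two equally likely numbers $u\ge u'$ is $\tau u+(1-\tau)u'$. If $V_*(X_{j-1})\ge V_*(Y_{j-1})$, backward induction shows that values in level $j$ are nondecreasing in the counter. An increment therefore has weight $\tau$ in the $X$ block and weight $1/2$ in the $Y$ block. Induction on $j$ gives
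$$V_*(X_j)-V_*(Y_j)=2\big[\gamma^\ell(p_\tau-p_{1/2})\big]^j.\tag{14}$$

*Heads.* We claim that after $j\le k$ rounds, every head on levels above $j$ depends only on the level and the position. This holds for $j=0$.

Assume it for $j$. Rollouts from $X_{j+1}$ and $Y_{j+1}$ see identical head values and zero rewards for $\ell$ steps. Each then enters $X_j$ with probability $p_{1/2}$, and $Y_j$ otherwise. Their observations thus have the same law.

A rollout from any state or pair above level $j+1$ sees a sequence determined by its level and position until it enters $X_{j+1}$ or $Y_{j+1}$. The entry time is also determined by the level and position. Its entire observation law therefore depends only on these two quantities, and so does every new head. This proves the claim.

After $k$ rounds, the output is equal at $X_{k+1}$ and $Y_{k+1}$. By (13) and (14), accuracy $\varepsilon$ requires
$$\varepsilon\ge\big[\gamma^\ell(1-e^{-\ell\beta^2/8})\big]^{k+1}.$$
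Choose $\ell=\lceil8\beta^{-2}\log\nu\rceil$. We have $1-\gamma\le1/\nu\le1/2$, and $-\log(1-t)\le2t$ on $[0,1/2]$. Therefore
$$\log\frac1\varepsilon\le(k+1)\Big(2\ell(1-\gamma)+\frac2\nu\Big)\le(k+1)\,\frac{16\log\nu+4}\nu.\qquad\square$$
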